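# Size-Independent Constraint Satisfaction in Relaxed Barrier Cooperative MPC Holds on Chains and Can Fail on Planar Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether cooperative Model Predictive Control (MPC) with relaxed logarithmic barriers can satisfy all constraints exactly, using a relaxation parameter $\delta$ that does not depend on the number of subsystems. We consider uniformly controllable linear networks with uniformly bounded local data, compact local polytopes, and a separable terminal weight of order at least $\delta^{-2}$. The initial state must be steerable to the origin within the horizon $N$ with a constraint margin $\varepsilon$. On graphs of linear growth, such as chains, a $\delta$ of order $\varepsilon^{N+2}$ suffices for every network size and for all time. For sufficiently small $\delta$ and uniformly bounded terminal weights, a size-independent number of ALADIN iterations per sample preserves this guarantee and gives exponential convergence in the maximum norm. On planar grids the guarantee fails. For $N=80$, a fixed margin, and every $\delta\le1/2$, we construct a heterogeneous, fully actuated grid on which the exact controller violates a constraint within $O(\log\log(3/\delta))$ steps. This order of time is optimal as $\delta\to0$.

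## I. Introduction

Relaxed recentered logarithmic barrier (RRLB) functions move the inequality constraints of an MPC problem into its cost, and replace the logarithm by a quadratic once a slack falls below $\delta$. The online problem is then smooth and always feasible [2]. Jiang et al. [1] combine this formulation with a separable terminal cost [3] and a fixed number of iterations of the distributed solver ALADIN [4]. They obtain a stabilizing real-time controller for networks, but leave open whether it has a region without constraint violation.

Even for exact solutions, the available guarantees deteriorate with the number $M$ of subsystems. The certificate of Feller and Ebenbauer [2] compares the excess of the optimal cost over the unconstrained cost with the barrier value on the constraint boundary. The former adds up over the network, while the latter is of order $\ln(1/\delta)$. Already for identical uncoupled subsystems with the same nonzero initial state, it needs $\delta$ exponentially small in $M$. The slack bounds of Pfrommer et al. [5] concern a single barrier problem and involve its global geometry. Size-independent sensitivity estimates are known under a uniform linear independence constraint qualification [6], which a constraint margin does not imply. String stability of platoons has been enforced by adding constraints to the MPC problem [7].

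This paper asks whether one value of $\delta$ can serve networks of all sizes, without changing the controller. A cooperative controller minimizes a sum, so it may push one subsystem across a bound if enough others benefit. Nearly active constraints act as rigid links that transmit such forces over long distances. Each sampling instant can thus create links along which later instants collect larger forces. Whether this process stays bounded turns out to depend on the graph.

Section II recalls the controller. Section III proves that the process stays bounded on graphs of linear growth (Theorem 1) and derives a violation-free region for the real-time scheme (Theorem 2). Both results assume uniform local data, compact constraints, uniform controllability, and an initial margin. Section IV shows that the same assumptions do not suffice on planar grids (Theorem 3), and Section V concludes.

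*Notations:* We write $z_i$ for the part of a vector $z$ that belongs to subsystem $i$, and set $\|z\|_\infty=\max_i\|z_i\|$ and $\|z\|_P^2=z^\top Pz$. The graph distance is $d(i,j)$, and $\mathcal B(i,n)=\{j:d(i,j)\le n\}$. Positive constants $c,C$ may change from line to line and never depend on $M$.

## II. Preliminaries

This section recalls the RRLB formulation and the real-time iteration of [1].

### A. RRLB-Based MPC for Network Systems

Consider $M$ subsystems on a connected undirected graph,
$$x(t+1)=Ax(t)+Bu(t),\tag{1}$$
where $B=\mathrm{diag}(B_i)$ and $A_{ij}=0$ for $d(i,j)>1$. Subsystem $i$ has polyhedral constraints $x_i\in\mathcal X_i$ and $u_i\in\mathcal U_i$, with slacks $s_r=d_r-g_r^\top\mathrm{col}(x_i,u_i)$. Its stage cost is
$$L_i(x_i,u_i)=\|x_i\|_{Q_i}^2+\|u_i\|_{R_i}^2+\xi\sum_r w_r\big(b_\delta(s_r)+\ln d_r\big),$$
$$b_\delta(s)=\begin{cases}-\ln s,&s>\delta,\\ \tfrac12\big((s/\delta-2)^2-1\big)-\ln\delta,&s\le\delta.\end{cases}$$
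The weights recenter the barrier, i.e., $\sum_rw_rg_r/d_r=0$ for each subsystem.

A *plan* from $x_0$ is a trajectory $y=(x_0,u_0,\dots,u_{N-1},x_N)$ of (1). Its slacks are those of the stages $0,\dots,N-1$. The controller minimizes over all plans,
$$V(x_0)=\min_y\sum_{i=1}^MJ_i(y_i),\qquad J_i(y_i)=\|x_{i,N}\|^2_{P_i}+\sum_{k=0}^{N-1}L_i(x_{i,k},u_{i,k}),\tag{2}$$
and $u_0^\star(x_0)$ denotes the first optimal input. The *unrelaxed problem* is (2) with $-\ln$ in place of $b_\delta$ and the same $P=\mathrm{diag}(P_i)$. If all slacks of its solution are at least $\delta$, that solution also solves (2), because the gradients agree there.

In [1], $P$ is designed such that, for a structured gain $K$,
$$(A+BK)^\top P(A+BK)-P\preceq-\widetilde Q-K^\top\widetilde RK.\tag{3}$$
Here $\mathrm{diag}(\widetilde Q_i,\widetilde R_i)=\mathrm{diag}(Q_i,R_i)+\frac{\xi}{2\delta^2}\sum_rw_rg_rg_r^\top$ defines a quadratic upper bound on $L_i$ if $\delta\le\min_rd_r$. By the usual shift argument, (3) makes $V$ nonincreasing along the exact closed loop.

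### B. Distributed Real-Time Iteration

Remove $x_0$ from $y$ and write (2) as $\min f(y)$ subject to $\mathcal Dy=Ex_0$. Let $H$ be the Hessian of $f$ without the barrier terms. The iteration of [1, Algorithm 1] is
$$\begin{aligned}y^\ell&=\arg\min_y\ f(y)+(\lambda^\ell)^\top\mathcal Dy+\tfrac12\|y-\bar y^\ell\|_H^2,\\ \bar y^{\ell+1}&=\arg\min_{\bar y}\ \tfrac12\|\bar y-2y^\ell+\bar y^\ell\|^2_H\quad\text{s.t. }\mathcal D\bar y=Ex_0,\end{aligned}\tag{4}$$
where $\lambda^{\ell+1}-\lambda^\ell$ is the multiplier of the second problem. Both problems are solved exactly.

The *real-time scheme* runs $\bar\ell$ iterations per sample and applies the first input of $y^{\bar\ell}$. Its initial guess is zero at $t=0$. Afterwards it is the shifted pair $(y^{\bar\ell},\lambda^{\bar\ell})$ multiplied by any factor in $[0,1]$, which covers the rescaling step of [1].

## III. Size-Independent Constraint Satisfaction

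This section first specifies the class of networks and localizes the optimality conditions. It then treats the closed loop.

### A. Uniform Classes of Networks

**Assumption 1.** There are constants $\Lambda,D\ge1$ such that:

a) The local dimensions, the numbers of local constraints, and the norms of $A_{ij},B_i,g_r$ are at most $\Lambda$. The numbers $d_r$ and $\xi w_r$ and the eigenvalues of $Q_i,R_i$ lie in $[1/\Lambda,\Lambda]$. All points of $\mathcal X_i$ and $\mathcal U_i$ have norm at most $\Lambda$.

b) The matrix $\mathcal R=[A^{N-1}B,\dots,B]$ satisfies $\mathcal R\mathcal R^\top\succeq I/\Lambda$.

c) $P_i\succeq I/(\Lambda\delta^2)$ for all $i$.

d) $|\mathcal B(i,n)|\le\Lambda(1+n)^D$ for all $i$ and $n\ge0$.

Part c) follows from a) and (3) after enlarging $\Lambda$. Indeed, $P\succeq\widetilde Q$, and for every unit vector $z$ some state constraint of subsystem $i$ has $g_r^\top\mathrm{col}(z,0)\ge\Lambda^{-2}$. Chains, rings, and strips of bounded width have $D=1$. Planar grids have $D=2$.

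A state has *margin* $\varepsilon\in(0,1]$ if some plan from it has $x_N=0$ and all slacks at least $\varepsilon$. For example, let $\mathcal X_N$ be the set of states that can be steered to the origin in $N$ steps within the constraints. For $0<\vartheta<1$, every point of $(1-\vartheta)\mathcal X_N$ has margin $\vartheta/\Lambda$. All subsystems may thus be far from the origin at once.

### B. Localized Slack Estimate

Call a plan $\tilde y$ a *candidate* if $\tilde x_N=0$ and its slacks $\tilde s_r$ are positive. If a candidate exists, the unrelaxed problem has a unique solution $y$, with slacks $s_r>0$. With $r$ ranging over the constraints of subsystem $i$ at all stages, define
$$\pi_i=\max\{1,\max_r\tilde s_r/s_r\},\qquad\underline s_i=\min\{1,\min_r\tilde s_r\}.$$

**Lemma 1.** *Let Assumption 1 hold. There are $\gamma,\theta>0$ and $C_1\ge1$, depending only on $\Lambda,D,N$, with the following property. Given a candidate, set $\sigma_j=\min_i\underline s_ie^{\gamma d(i,j)}$. If positive weights $\omega_j$ satisfy*
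$$|\ln\omega_j-\ln\omega_{j'}|\le\theta\max\{\sigma_j,\sigma_{j'}\}\quad\text{for all neighbors }j,j',\tag{5}$$
*then*
$$\sum_i\omega_i\big(\pi_i+\|x_{i,N}\|^2_{P_i}\big)\le C_1\sum_i\omega_i.\tag{6}$$

The proof is in Appendix A. For constant weights, (6) is a form of the classical bound on multipliers by a Slater point; see, e.g., [8]. Exponential weights with a position-dependent slope are borrowed from Agmon [9]. Here the permitted slope is the local slack, so forces can travel far only through regions with little slack.

### C. Networks of Linear Growth

To cover inexact solutions, let the applied input be $u(t)=u_0^\star(x(t))+v(t)$.

**Theorem 1.** *Let Assumption 1 hold with $D=1$, and let $x(0)$ have margin $\varepsilon$.*

*a) There is $c>0$, depending only on $\Lambda,N$, such that the following holds with $\eta=c\,\varepsilon^{N+2}$. If $\delta\le\eta$ and $\|v(t)\|_\infty\le\eta$ for all $t$, then every slack of $(x(t),u(t))$ is at least $\eta$ for all $t\ge0$.*

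*b) There are $\delta_0\in(0,\eta]$, $\kappa\in(0,1)$, and $C$, depending only on $\Lambda,N,\varepsilon$, such that if in addition $\delta\le\delta_0$, then*
$$\|x(t)\|_\infty\le C\kappa^t\|x(0)\|_\infty+C\sum_{\tau<t}\kappa^{t-1-\tau}\|v(\tau)\|_\infty.\tag{7}$$

The proof, given in Appendix B, closes a loop between two facts. First, a constraint enters the horizon with a large slack and stays for only $N$ samples, so bounded spatial averages of $\pi$ make small slacks rare. Second, under linear growth, rare sites cannot meet most of the spheres around a point. The weights in (5) can therefore decay at a fixed average rate, which bounds the next averages of $\pi$.

**Theorem 2.** *Let Assumption 1 hold with $D=1$, let $x(0)$ have margin $\varepsilon$, and let $\delta\le\delta_0$ and $P\preceq\bar pI$. There is $\ell_0$ such that, for every $\bar\ell\ge\ell_0$, the real-time scheme violates no constraint and satisfies $\|x(t)\|_\infty\le C\bar\kappa^t\|x(0)\|_\infty$ with $\bar\kappa<1$. The constants $\ell_0,C,\bar\kappa$ depend only on $\Lambda,N,\varepsilon,\delta,\bar p$.*

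The proof is in Appendix C. Thus $(1-\vartheta)\mathcal X_N$ is a violation-free region for a tuning $(\delta,\bar\ell)$ that does not depend on $M$.

### D. Networks of Polynomial Growth

For general $D$, Lemma 1 still protects the constraints for a limited time.

**Proposition 1.** *Let Assumption 1 hold, let $x(0)$ have margin $\varepsilon$, and let $v\equiv0$. There is $c>0$, depending only on $\Lambda,D,N$, such that no constraint is violated at any time $t<T$ whenever $\delta\le(c\varepsilon)^{2(D+1)^T}$.*

The proof is in Appendix D. The protected time grows only like $\log\log(1/\delta)$, and the next section shows that this order cannot be improved.

## IV. A Planar Counterexample

In a *square grid*, each subsystem is a neighbor of the up to eight subsystems surrounding it.

**Theorem 3.** *Let $N=80$. There are absolute constants $\Lambda,\varepsilon,C$ such that, for every $\delta\in(0,1/2]$, there is a network on a square grid with the following properties.*

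*a) It has $M\le1/\delta$ subsystems, symmetric box constraints, $B=Q=R=I$, and $\xi=w_r=1$. It satisfies Assumption 1 with $D=2$, and (3) with $K=-A$.*

*b) From some state with margin $\varepsilon$, the exact controller violates a constraint at a time $t\le C\ln\ln(3/\delta)$.*

The network consists of successively sparser generations of trees. The edges of a tree are constraints with almost no slack, so its many nodes can act jointly. They use their force to remove the slack from the edges of the next generation. We describe the construction for small $\delta$ here and verify it in Appendix E.

*Geometry.* Fix a large integer $\nu_0$ and set $\nu_g=\nu_0^{2^g}$. A $0$-square is one site, which is also its *frame*. A $(g+1)$-square is a $\nu_g^4\times\nu_g^4$ array of $g$-squares surrounded by one ring of sites, its frame. The side lengths satisfy $n_0=1$ and, by induction,
$$n_{g+1}=\nu_g^4n_g+2<\nu_g^8.$$
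The network is one $G$-square, where $G$ is minimal with $\nu_{G-1}^{39}\ge1/\delta$. Every site lies in exactly one frame.

For each $(g+1)$-square, build a rooted tree whose nodes are placed on sites. Its *trunk* starts at the root and runs once around the ring just inside the frame. Its *crown* is a breadth-first spanning tree of the union of the frames of the $g$-squares. The crown starts at the site of the last trunk node and is attached to that node. Hence
$$\text{depth}\le Cn_{g+1},\qquad\tfrac12\nu_g^4n_{g+1}\le|\text{crown}|\le|\text{tree}|\le8\nu_g^4n_{g+1}.\tag{8}$$

Take 39 copies of each tree. The nodes of copy $m\in\{1,\dots,39\}$ have *generation* $g$ and *layer* $39g+m$. Add one isolated node of generation $G$ and layer $39G+1$ on the outermost frame. Every node of generation $g+1$ lies on the frame of a $(g+1)$-square. Make it a *client* of one adjacent trunk node in each of the 39 trees of that square.

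*Dynamics.* Write $z\Leftarrow w$ for a scalar state with its own input and dynamics $z^+=w+u_z$. A node $a$ of generation $g$ and layer $\tau=39g+m$ contributes the following states to its site.

1. A position $z_a\Leftarrow0$ of layer $\tau$.
2. If $g\ge1$, digits $q_{a,k}\Leftarrow0$ of layer $39(g-1)+k$, for $k=1,\dots,39$.
3. Accumulators $S_a^j$ of layer $j$, where $39(g-1)<j\le\tau$ if $g\ge1$, and $0\le j\le\tau$ if $g=0$. The first has no driving term. The others obey $S_a^{j+1}\Leftarrow S_a^j+\beta_kq_{a,k}$, where $q_{a,k}$ is the digit of layer $j$, omitted if there is none, and $\beta_k=200\,\nu_{g-1}^{1-k}$. Write $S_a=S_a^\tau$.
4. Two states $p_a^\pm\Leftarrow S_a\pm r_a$ of layer $\tau+1$, where
$$r_a=z_a-z_{\mathrm{parent}(a)}-\chi_g\sum_{b\text{ client of }a}q_{b,m},\qquad\chi_g=\frac1{\nu_g^2n_{g+1}}.$$
Terms that do not exist are zero.
5. Two delay lines $h^{j+1}\Leftarrow h^j$, with $h^j$ of layer $\tau+j$. The long line has $N-1$ states and $h^1\Leftarrow\alpha(S_a-z_a)$. The short line has $N-2$ states and $h^1\Leftarrow\alpha(S_a+z_a)$. Here $\alpha=1/2000$.

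Accumulators are bounded by 1000 in absolute value. All other states and all inputs are bounded by 1. We take $P=\bar pI$ with $\bar p=(1+\delta^{-2})(1+\|A\|^2)$. Initially, $S_a^0=2+\tau-\nu_0^{-10}$ for the nodes of generation 0, and all other states vanish.

The bounds on $p_a^\pm$ and their inputs imply $|r_a|\le2-S_a$, so an accumulator close to 2 makes an edge nearly rigid. The forces from the two delay lines cancel until the horizon reveals their different lengths. At that moment the whole tree pushes one digit of each client upward.

**Remark 1.** Theorem 3 concerns exact constraint satisfaction. The violations in this network are small, at most $C\delta\sqrt M$. The subsystems are heterogeneous, and neither the horizon nor the very large constants have been optimized.

## V. Conclusion

For uniformly controllable networks with uniform local data, compact constraints, and an initial margin, the graph affects whether a relaxed barrier can be tuned once for all network sizes. Under linear growth it can, also for the real-time ALADIN scheme. On planar grids, receding the horizon can amplify the barrier forces doubly exponentially in time, although the forces in the first prediction are uniformly bounded. Growth exponents between one and two, and grids of identical subsystems, remain open.

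## Appendix A: Proof of Lemma 1

The matrix $\mathcal R\mathcal R^\top$ has spectrum in $[1/\Lambda,C]$ and couples only subsystems within distance $2N$. Expanding its inverse in a Neumann series (cf. [6], [10]) shows that $\mathcal K=\mathcal R^\top(\mathcal R\mathcal R^\top)^{-1}$ satisfies
$$\|\mathcal K_{ij}\|\le Ce^{-4\gamma d(i,j)}$$
for some $\gamma\in(0,1]$. We call a matrix with such a bound *decaying*. By Assumption 1d), $\sum_je^{-\gamma'd(i,j)}$ is uniformly bounded for every fixed $\gamma'>0$.

Let $\mathcal T$ map an input sequence to its plan from the origin. Write $\Delta=\tilde y-y=\mathcal T\Delta^{\rm u}$. Let $\Omega$ multiply the variables of subsystem $i$ by $\omega_i$, and put $[Z,\Omega]=Z\Omega-\Omega Z$. Then
$$\mathcal T\big(\Omega-\mathcal K[\mathcal R,\Omega]\big)\Delta^{\rm u}=\Omega\Delta+h,\qquad h=\big([\mathcal T,\Omega]-\mathcal T\mathcal K[\mathcal R,\Omega]\big)\Delta^{\rm u}.$$
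The terminal component of $h$ vanishes because $\mathcal R\mathcal K=I$. Since $\Omega\Delta+h$ is a plan from the origin, optimality of $y$ gives
$$\sum_i\omega_i\nabla J_i(y_i)^\top(y_i-\tilde y_i)=\sum_i\nabla J_i(y_i)^\top h_i.\tag{9}$$

Let $\theta\le\gamma$. We have $\sigma_j\le1$, and $\sigma$ changes by a factor of at most $e^\gamma$ along an edge. Hence (5) gives $|\omega_l-\omega_j|\le C\theta\sigma_j\omega_j$ for $d(l,j)\le N$, and the commutators have no other nonzero blocks. Moreover, $\sigma_j\omega_j\le\underline s_i\omega_ie^{2\gamma d(i,j)}$. Therefore
$$\|h_i\|\le C\theta\,\underline s_i\,\omega_i\sum_je^{-2\gamma d(i,j)}\|\Delta^{\rm u}_j\|.\tag{10}$$

The sum in (10) is bounded by Assumption 1a). The nonterminal part of $\nabla J_i(y_i)$ has norm at most $C(1+\sum_r1/s_r)$. Thus the $i$-th term on the right of (9) is at most $C\theta\omega_i(1+\sum_r\tilde s_r/s_r)$. On the left, $\tilde x_N=0$ yields
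$$\nabla J_i(y_i)^\top(y_i-\tilde y_i)\ge2\|x_{i,N}\|_{P_i}^2+\sum_r\xi w_r\Big(\frac{\tilde s_r}{s_r}-1\Big)-C.$$
Choosing $\theta$ with $C\theta\le1/(2\Lambda)$ proves (6). $\square$

## Appendix B: Proof of Theorem 1

We first construct the next candidate. Given a plan $y$ and the successor state $x_1+Bv$, apply the inputs
$$(u_1,\dots,u_{N-1},0)-\mathcal K(Ax_N+A^NBv).$$
The resulting plan $\tilde y^+$ ends at the origin and satisfies
$$\tilde y^+=y^{\rm s}+Z\,\mathrm{col}(x_N,v),\qquad y^{\rm s}=(x_1,u_1,\dots,x_{N-1},u_{N-1},0,0,0),\tag{11}$$
with $Z$ decaying. Its slacks therefore differ from those of $y^{\rm s}$ by at most $C(\|x_N\|_\infty+\|v\|_\infty)$.

**Part a).** Replacing $\varepsilon$ by $\varepsilon/(2\Lambda)$, we may assume $\varepsilon\le1/(2\Lambda)$. For nonnegative numbers $z_j$, define
$$\langle z\rangle=\sup_{i,\ n\ge W}\frac1n\sum_{j\in\mathcal B(i,n)}z_j$$
over integers $n$. Set
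$$\Gamma=40\Lambda C_1,\qquad W=\Big\lceil\frac{2(2C_2\Gamma)^N}{\theta\varepsilon}\Big\rceil,\qquad s_0=\varepsilon(2\Gamma W)^{-N}.$$
The constant $C_2$ appears in Step 1 and depends only on $\Lambda,N$. Thus $W\le C/\varepsilon$ and $s_0\ge c\varepsilon^{N+1}$.

Use the margin plan as the candidate at $t=0$, and (11) afterwards. Put $\pi_i(\tau)=1$ for $\tau<0$, and note that $\langle1\rangle\le\Gamma$. We show by induction on $t$ that every candidate slack of subsystem $i$ at stage $k$ satisfies
$$\tilde s_r(t)\ge\varepsilon\prod_{\tau=t-(N-1-k)}^{t-1}\frac1{2\pi_i(\tau)},\tag{12}$$
and that the unrelaxed solution satisfies
$$\big\langle\big(\pi_j(t)+\|x_{j,N}(t)\|_{P_j}^2\big)_j\big\rangle\le\Gamma.\tag{13}$$
Inequality (12) holds at $t=0$. Assume (12) at time $t$ and (13) at all earlier times.

*Step 1: small slacks are rare.* By (12) and the arithmetic–geometric mean inequality,
$$(\varepsilon/\underline s_j)^{1/N}\le\frac1N\sum_{\tau=t-N}^{t-1}2\pi_j(\tau),$$
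so $\langle(\varepsilon/\underline s)^{1/N}\rangle\le2\Gamma$. The definition of $\sigma$ gives
$$(\varepsilon/\sigma_j)^{1/N}\le\sum_l(\varepsilon/\underline s_l)^{1/N}e^{-\gamma d(j,l)/N}.$$
Sum this over $j\in\mathcal B(i,n)$ with $n\ge W$. A site $l$ at distance $k\ge0$ from the ball receives a total coefficient of at most $Ce^{-\gamma k/(2N)}$. The sum is thus at most $C\sum_ke^{-\gamma k/(2N)}2\Gamma(n+k)$. Hence
$$\langle(\varepsilon/\sigma)^{1/N}\rangle\le C_2\Gamma,\tag{14}$$
with $C_2$ independent of $\Gamma$ and $W$.

*Step 2: proof of (13).* Fix $i$ and $n\ge W$. Let $\sigma^{(k)}$ be the minimum of $\sigma$ on the sphere of radius $k$ around $i$. The weights
$$\omega_j=\exp\Big(-\theta\sum_{n<k\le d(i,j)}\sigma^{(k)}\Big)$$
satisfy (5) and equal 1 on $\mathcal B(i,n)$.

Suppose $n'=d(i,j)\ge2n$. By (14), the mean of $(\varepsilon/\sigma^{(k)})^{1/N}$ over $n<k\le n'$ is at most $2C_2\Gamma$. By Jensen's inequality, the mean of $\sigma^{(k)}$ is then at least $\varepsilon(2C_2\Gamma)^{-N}$, so $\omega_j\le e^{-n'/W}$. Consequently $\omega_j\le e^{2-d(i,j)/n}$ for all $j$, and linear growth gives
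$$\sum_j\omega_j\le e^2\Lambda n\sum_{k\ge0}(k+2)e^{-k}\le40\Lambda n.$$
Lemma 1 now yields (13).

*Step 3: the next sample.* By (13), $\pi_i(t)\le\Gamma W$ and $\|x_N(t)\|_\infty\le\delta\sqrt{\Lambda\Gamma W}$. Together with (12), this shows that all slacks of the unrelaxed solution are at least $s_0$. Choose the constant in $\eta=c\varepsilon^{N+2}$ so small that
$$(1+\Lambda)\eta\le s_0,\qquad C\eta\big(1+\sqrt{\Lambda\Gamma W}\big)\le s_0/2,$$
with $C$ from the slack estimate after (11).

The unrelaxed solution then solves (2), and the slacks of $(x(t),u(t))$ are at least $s_0-\Lambda\eta\ge\eta$. Each slack of $\tilde y^+$ is at least half the corresponding slack of $y^{\rm s}$. In the last stage, it is therefore at least $d_r/2\ge\varepsilon$. This proves (12) at time $t+1$.

**Part b).** Constants may now depend on $\varepsilon$. Fix a site $i$ and a small $\theta'\le\gamma$. For the optimal plan $y(t)$, set
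$$\omega_j=e^{-\theta'd(i,j)},\qquad\|z\|_\omega^2=\sum_j\omega_j\|z_j\|^2,\qquad\mathcal V(t)=\sum_j\omega_jJ_j(y_j(t)).$$
Decaying matrices are bounded in $\|\cdot\|_\omega$, uniformly in $\theta'$, by Schur's test. Where all slacks are at least $s_0/2$, the stage costs have uniformly Lipschitz gradients that vanish at the origin. Also, $J_j(y_j)\ge c\|y_j\|^2$.

Identity (9) holds for any comparison plan $\hat y$ from $x(t)$. For the present weights, (10) holds with $\theta\underline s_i$ replaced by $\theta'$. Hence
$$\sum_j\omega_j\nabla J_j(y_j)^\top(y_j-\hat y_j)\le C\theta'\|y\|_\omega\|y-\hat y\|_\omega.\tag{15}$$

First, let $\hat y$ have the inputs $-\mathcal KA^Nx(t)$. It ends at the origin, and $\|\hat y\|_\omega\le C\|x(t)\|_\omega$. Convexity and (15) give
$$\mathcal V(t)\le\sum_j\omega_j\nabla J_j(y_j)^\top y_j\le C\|y\|_\omega\|x(t)\|_\omega+C\theta'\|y\|_\omega^2.$$
For small $\theta'$, it follows that $c\|x(t)\|^2_\omega\le\mathcal V(t)\le C\|x(t)\|_\omega^2$.

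Second, apply (15) at time $t+1$ with $\hat y=\tilde y^+$, and denote the weighted cost of $\tilde y^+$ by $\widetilde{\mathcal V}$. Convexity gives
$$\mathcal V(t+1)\le\widetilde{\mathcal V}+C\theta'\big(\mathcal V(t+1)+\widetilde{\mathcal V}\big).$$
The weighted cost of $y^{\rm s}$ is at most $\mathcal V(t)-\|x(t)\|^2_\omega/\Lambda\le(1-c)\mathcal V(t)$. By (11), therefore,
$$\widetilde{\mathcal V}\le(1-c)\mathcal V(t)+C\epsilon\sqrt{\mathcal V(t)}+C\epsilon^2,\qquad\epsilon=\delta\sqrt{\mathcal V(t)}+\|v(t)\|_\omega.$$
For small $\theta'$ and $\delta_0$, Young's inequality yields $\mathcal V(t+1)\le\kappa^2\mathcal V(t)+C\|v(t)\|^2_\omega$ with $\kappa<1$. Since $\|z_i\|\le\|z\|_\omega\le C\|z\|_\infty$ and $i$ was arbitrary, (7) follows. $\square$

## Appendix C: Proof of Theorem 2

Constants may depend on $\Lambda,N,\varepsilon,\delta,\bar p$. Change local coordinates so that $H=I$. Put $\zeta^\ell=\bar y^\ell-\mathcal D^\top\lambda^\ell$, $F=2(I+\nabla f)^{-1}-I$, and $\Sigma=\mathcal D\mathcal D^\top$. The optimality conditions of (4) read
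$$y^\ell=\tfrac12\big(\zeta^\ell+F(\zeta^\ell)\big),\qquad\lambda^{\ell+1}=\Sigma^{-1}\big(\mathcal DF(\zeta^\ell)-Ex_0\big),$$
$$\zeta^{\ell+1}=UF(\zeta^\ell)+2\mathcal D^\top\Sigma^{-1}Ex_0,\qquad U=I-2\mathcal D^\top\Sigma^{-1}\mathcal D.$$

The map $F$ acts on each subsystem separately, and $F(0)=0$. Since $cI\preceq\nabla^2f\preceq CI$, it has a uniform Lipschitz constant $q<1$.

The state columns of $\mathcal D$ form a block-triangular matrix with uniformly bounded inverse. Hence $\Sigma\succeq cI$, and the blocks of $\Sigma^{-1}$ and $U$ decay exponentially as in Appendix A. We now use the argument of Combes and Thomas [11], with the weights of Appendix B, Part b). For small $\theta'$, Schur's test gives $\|\Omega^{1/2}U\Omega^{-1/2}-U\|\le C\theta'$. Since $U$ is orthogonal, the iteration contracts in $\|\cdot\|_\omega$ with a factor $\bar q=q(1+C\theta')<1$ once $\theta'$ is small enough.

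This holds for every center of the weights. The fixed point $\zeta^\star$, which corresponds to the solution of (2), therefore satisfies
$$\|\zeta^\star\|_\infty\le C\|x_0\|_\infty,\qquad\|\zeta^\ell-\zeta^\star\|_\infty\le C\bar q^{\,\ell}\big(\|\zeta^1\|_\infty+\|x_0\|_\infty\big).$$
Let $a(t)$ be the value of $\|\zeta^1\|_\infty$ at sample $t$. For $\bar\ell\ge2$ and $\epsilon=C\bar q^{\,\bar\ell}$, the formulas for $y^\ell$ and $\lambda^{\ell+1}$ give
$$\|v(t)\|_\infty\le\epsilon\big(a(t)+\|x(t)\|_\infty\big),\qquad a(t+1)\le\epsilon a(t)+C\|x(t)\|_\infty,\qquad a(0)=0.\tag{16}$$

If $\|x(\tau)\|_\infty\le\Lambda$ for $\tau\le t$ and $\epsilon$ is small, then (16) gives $\|v(\tau)\|_\infty\le\eta$ for $\tau\le t$. By Theorem 1a), $x(t+1)$ is feasible, so $\|x(t+1)\|_\infty\le\Lambda$. Induction shows that Theorem 1 applies for all time.

Finally, fix $\bar\kappa\in(\kappa,1)$ and let $X=\max_{t\le T}\bar\kappa^{-t}\|x(t)\|_\infty$. For $\epsilon\le\bar\kappa/2$, (16) gives $\|v(t)\|_\infty\le C\epsilon\bar\kappa^tX$ for $t\le T$. Then (7) gives $X\le C\|x(0)\|_\infty+C\epsilon X$. For large $\bar\ell$ the last term can be absorbed, uniformly in $T$. $\square$

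## Appendix D: Proof of Proposition 1

Suppose $x(t)$ has margin $\varepsilon_t$, with $\varepsilon_0=\varepsilon$. The weights $\omega_j=e^{-\theta\varepsilon_td(i,j)}$ satisfy (5), and their sum is at most $C\varepsilon_t^{-D}$. Set $\varepsilon_{t+1}=c_1\varepsilon_t^{D+1}$ with a small $c_1\le1/(2\Lambda)$. By Lemma 1, the unrelaxed solution has all slacks at least $2\varepsilon_{t+1}$ and satisfies $\|x_N\|_\infty\le C\delta/\varepsilon_{t+1}$.

If $\delta\le c\varepsilon_{t+1}^2$ with a small $c$, this solution solves (2), and (11) shows that $x(t+1)$ has margin $\varepsilon_{t+1}$. Since $D\ge1$, we have $c_1\varepsilon_t\ge(c_1\varepsilon)^{(D+1)^t}$, which proves the claim. $\square$

## Appendix E: Proof of Theorem 3

Unless stated otherwise, $c,C$ are absolute constants, independent of $\nu_0$, $g$, and $\delta$. We first fix $\nu_0$ large and then a small $\delta_1\le\nu_0^{-39}$. Steps 1–6 treat $\delta<\delta_1$.

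An input, or a nonterminal state with bound 1, has the cost $\phi(s)=s^2+b_\delta(1-s)+b_\delta(1+s)$. This function is even, with $\phi''\ge2$ everywhere, $\phi''\le10$ on $[-\frac12,\frac12]$, and $\phi'(1)\le2+2/\delta$. Since $-b_\delta'(s)\le1/s$ for $s>0$,
$$\phi'(s)\ge\mu>0\quad\Longrightarrow\quad1-s\le3/\mu.\tag{17}$$
The corresponding cost for bound 1000 is denoted by $\Phi$.

**Step 1: basic properties.** Each site holds at most 78 nodes, and each node has boundedly many states and clients. Assumption 1 thus holds with an absolute $\Lambda$. Condition (3) holds because $\widetilde Q=\widetilde R=(1+\delta^{-2})I$. Minimality of $G$ gives
$$\delta<\nu_{G-1}^{-19.5},\qquad M<\nu_{G-1}^{16}<1/\delta,\qquad G\le C\ln\ln(3/\delta).$$

The initial state has margin $\varepsilon_1=\nu_0^{-10}/41$. To see this, apply the input $-1+\varepsilon_1$ successively along each accumulator of generation 0, which gives $1\le S_a\le2-2\varepsilon_1$. Then apply $-S_a/2$ to $p_a^\pm$ and $-\alpha S_a$ to the first state of each line. All other inputs are zero, and the state vanishes after 41 steps.

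Hence $V(x(t))\le V(x(0))\le C'M$, where $C'$ depends on $\nu_0$. All cost terms are nonnegative, and exceeding a bound by $s$ costs at least $s^2/(2\delta^2)$. For small $\delta_1$, every optimal plan therefore exceeds its bounds by at most
$$\delta\sqrt{2C'M}\le\nu_{G-1}^{-10}.\tag{18}$$

Each state is driven only by states of the preceding layer, and all weights are diagonal. Thus (2) splits according to the difference between layer and absolute time, and all parts but one have zero data. In the closed loop and in every optimal plan, a state of layer $j$ can be nonzero only at time $j$, and its input only at time $j-1$. We use their names for these values. At time $t$, layers up to $t$ are fixed, and layers $t+1,\dots,t+N$ are the free variables of a strictly convex problem. Layer $t+1$ is then implemented. By (18), all accumulators lie in $[-600,600]$, where $|\Phi'|\le C$.

**Step 2: the delay lines.** Define
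$$\psi_0(s)=\min_h\{\phi(h-s)+\bar ph^2\},\qquad(\mathcal F\psi)(s)=\min_h\{\phi(h-s)+\phi(h)+\psi(h)\}.$$
Consider a node of layer $\tau\in\{t+1,\dots,t+78\}$. Minimizing over its lines gives costs $\psi_{\rm long}$ and $\psi_{\rm short}$ of their driving signals. If $\tau\ge t+2$, the horizon truncates both lines at the same place, and both costs equal $\mathcal F^{t+N-\tau-1}\psi_0$. If $\tau=t+1$, then $\psi_{\rm long}=\mathcal F^{N-2}\psi_0$ and $\psi_{\rm short}=\mathcal F^{N-2}0$.

These functions are even and convex. In each minimization, the optimality condition shows that the minimizer $h$ and $s-h$ are nondecreasing in $s$. The derivative of the value is $\phi'(s-h)$, so it is 10-Lipschitz on $[-\frac12,\frac12]$. We claim that, for $\tau=t+1$,
$$\psi'_{\rm long}(s)-\psi'_{\rm short}(s)\ge cs\qquad(0\le s\le\tfrac12).\tag{19}$$

First, $\psi_0'(s)\ge\max\{2h,2(s-h)\}\ge s$. Next, suppose two of these functions satisfy $\psi_1'(s)-\psi_2'(s)\ge\kappa s$ on $[0,\frac12]$, and let $h_1,h_2\in[0,s]$ be the minimizers in $\mathcal F\psi_1,\mathcal F\psi_2$. Optimality gives $2(s-h_1)\le20h_1$, so $h_1\ge s/11$. The function $h\mapsto-\phi'(s-h)+\phi'(h)+\psi_2'(h)$ is increasing and 30-Lipschitz on $[0,s]$. It vanishes at $h_2$ and is at most $-\kappa h_1$ at $h_1$. Therefore
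$$(\mathcal F\psi_1)'(s)-(\mathcal F\psi_2)'(s)\ge2(h_2-h_1)\ge\kappa s/165.$$
Applying this $N-2$ times proves (19).

**Step 3: the remaining slack.** Assume, for a contradiction, that the closed loop violates no constraint up to time $39G+2$. Let $u_a^j$ be the input of $S_a^j$. For a node $a$ of layer $\tau\ge t$, define
$$\rho_a(t)=2-S_a+\sum_{j>t}(1+u_a^j)+\sum_{k:\ q_{a,k}\text{ has layer}>t}\beta_k(1+q_{a,k}).\tag{20}$$
The free variables cancel in (20), so $\rho_a(t)$ has the same value on every continuation of the trajectory up to time $t$.

Along the closed loop, all summands are nonnegative. For the first, this follows from $S_a\pm r_a=p_a^\pm-u_{p_a^\pm}\le2$. Thus $\rho_a$ is nonincreasing, and every digit of layer $t+1$ satisfies
$$\beta_k(1+q_{a,k})\le\rho_a(t).\tag{21}$$

We prove by induction on $g$ that
$$\rho_a(39g)\le\nu_g^{-10}\quad\text{for all nodes }a\text{ of generation }g.\tag{22}$$
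For $g=0$, this is the initial condition. Assume (22) for some $g<G$, and write $\nu=\nu_g$ and $\beta_m=200\nu^{1-m}$. It suffices to show that every node $b$ of generation $g+1$ satisfies
$$\rho_b(39g+m-1)\le\tfrac32\beta_m,\qquad m=1,\dots,40,\tag{23}$$
because $\frac32\beta_{40}\le\nu^{-20}=\nu_{g+1}^{-10}$. For $m=1$, the left side is at most $2+78+\sum_k\beta_k\le300$. Assume (23) for some $m\le39$, and consider the optimal plan at time $t=39g+m-1$.

**Step 4: the force of the trees.** Let $a$ be a node of generation $g$ in a copy $k\ge m$. By (18), (20), and (22), $2-S_a\le C\nu^{-10}$, so $S_a\ge1$. Applying (18) to $p_a^\pm$ and their inputs then gives $|r_a|\le C\nu^{-10}$. Each tree has at most $Cn_{g+1}$ clients. Summing the definition of $r_a$ along the path from the root and using (8), we obtain
$$|z_a|\le Cn_{g+1}\nu^{-10}+C\chi_gn_{g+1}\le C\nu^{-2}.$$

The force on $z_a$ from its own state and input costs and from its lines is
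$$f_a=-2\phi'(z_a)+\alpha\psi_{\rm long}'\big(\alpha(S_a-z_a)\big)-\alpha\psi'_{\rm short}\big(\alpha(S_a+z_a)\big).$$
By Step 2, $|f_a|\le C\nu^{-2}$ if $k>m$. If $k=m$, then (19) gives $f_a\ge c$ for large $\nu_0$.

Fix a node $b$ of generation $g+1$ and put $\mu^j=-\phi'(u_b^j)$. In copy $k$, take the subtree rooted at the trunk node that serves $b$. It contains the crown. Consider the direction that raises $q_{b,k}$ by 1 and all positions in this subtree by $\chi_g$, with all accumulators fixed. It changes no $r_a$, and it lowers $u_b^{39g+k+1}$ by $\beta_k$. Stationarity in this direction gives
$$2\phi'(q_{b,k})+\beta_k\mu^{39g+k+1}=\chi_g\sum_{a\in\text{subtree}}f_a.\tag{24}$$
By (8), the right side is at least $c\nu^2$ for $k=m$, and at most $C$ in absolute value for $k>m$.

**Step 5: the next generation loses slack.** All nodes of generation at least $g+1$ have layer at least $t+2$. The problem at time $t$ is therefore invariant under the following map. For the nodes of generation $g+1$, negate the position, exchange $p^+$ and $p^-$, and exchange the two truncated lines. For the nodes of later generations, negate all states. Uniqueness of the optimum implies $z_b=r_b=0$.

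The layer $\tau$ of $b$ is at most $t+78$, so $p_b^\pm$ carry stage costs. Minimizing over them contributes $4\phi(S_b/2)$. Stationarity with respect to the accumulators of $b$ gives
$$\mu^j-\mu^{j+1}=\Phi'(S_b^j)\quad(t<j<\tau),$$
$$\mu^\tau=\Phi'(S_b)+2\phi'(S_b/2)+2\alpha\psi'_{\rm long}(\alpha S_b).$$
Hence $2\phi'(S_b/2)$ and all $\mu^j$ with $t<j\le\tau$ differ by at most $C$.

By (21) and (23), $q_{b,m}\le1/2$, so $2\phi'(q_{b,m})\le10$. For large $\nu_0$, (24) with $k=m$ therefore yields
$$\phi'(S_b/2)\ge\mu_*,\qquad\mu^j\ge\mu_*\quad(t<j\le\tau),\qquad\mu_*=c\nu^2/\beta_m.\tag{25}$$
By (17), $2-S_b\le6/\mu_*$ and $1+u_b^j\le3/\mu_*$.

For $k>m$, (24) gives $2\phi'(-q_{b,k})\ge\beta_k\mu_*-C$. If $\beta_k\mu_*\ge2C$, then (17) gives $\beta_k(1+q_{b,k})\le12/\mu_*$. Otherwise, (18) gives $\beta_k(1+q_{b,k})\le3\beta_k\le6C/\mu_*$. Evaluating (20) on the present plan, we conclude that
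$$\rho_b(t+1)\le C/\mu_*\le\beta_m/\nu=\beta_{m+1}$$
for large $\nu_0$. This proves (23) and hence (22).

**Step 6: the violation.** Take $g=G-1$ and $m=39$. By (25), the input $u_b^{t+1}$, which is applied at time $t$, satisfies
$$\phi'(-u_b^{t+1})\ge c\nu_{G-1}^{40}\ge c\nu_0/\delta>2+2/\delta\ge\phi'(1).$$
Thus $u_b^{t+1}<-1$, which contradicts the assumption in Step 3. A constraint is therefore violated by time $39G+2$.

**Step 7: the range $\delta_1\le\delta\le1/2$.** Use one subsystem with states $z_0\Leftarrow0$, $z_1\Leftarrow z_0$, and $z_2\Leftarrow2z_1$. Give them the bounds $1000,1000,1$, with unit input bounds and $P$ chosen as before. The initial state $(2-2\varepsilon,0,0)$ has margin $\varepsilon$, as the successive inputs $-1+\varepsilon$ to $z_1$ and $z_2$ show.

The first optimal input $u$ of $z_1$ minimizes $\phi(u)+\Phi(2-2\varepsilon+u)+2\phi(2-2\varepsilon+u)$. At $u=-1$, the derivative of this function is at least
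$$\phi'(1-2\varepsilon)-2\varepsilon\big(2+2\delta_1^{-2}\big).$$
This is positive for a sufficiently small absolute $\varepsilon\le\varepsilon_1$, so $u<-1$ at time 0. The same $\varepsilon$ serves both ranges of $\delta$. $\square$
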